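# Incentivized Combinatorial Exploration Is Exponentially Sensitive to the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system proposes subsets of $d$ atoms to self-interested users, and each proposal must be Bayesian incentive-compatible. The algorithms of Hu, Ngo, Slivkins and Wu (2022) for this problem begin with exponentially many rounds of exploration. We show that an exponential loss in regret is unavoidable, even for independent uniform priors, as soon as one cannot rely fully on the prior. We also determine the order of the exponent.

First, suppose the planner knows all prior means exactly, but knows each atom's prior density only up to a factor $e^{\pm\eta}$. Then the price of incentives in Bayesian regret is $\exp(\Theta(\eta d))$, up to polynomial factors. It can be superpolynomial even when all admissible priors are within vanishing total variation distance of one another.

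Second, suppose the prior is known exactly, but the guarantee must hold for every vector of mean rewards. For uniform priors, half of the optimal reward is attainable at a polynomial price, while a $(\frac12+\epsilon)$ fraction costs $\exp(\Theta(\epsilon^2d))$. Both upper bounds hold for every family of feasible subsets.

## 1 Introduction

In *incentivized exploration*, a bandit algorithm cannot pull arms itself. It recommends them to a stream of myopic users, each of whom complies only if the recommended arm has the best posterior mean reward. An algorithm that always meets this condition is *Bayesian incentive-compatible* (BIC). The model goes back to Kremer et al. (2014).

Hu et al. (2022) brought it to *combinatorial semi-bandits*, where an arm is a subset of $d$ atoms and beliefs are independent across atoms. They showed that Thompson Sampling is BIC once every atom has enough samples, and gave BIC algorithms that collect these samples. For non-degenerate Beta priors, collection takes $\exp(O(d))$ rounds if the arms are all subsets of one size, and $\exp(O(d^2))$ rounds in general. These rounds are charged to regret. No lower bound is given.

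Is an exponential loss in regret necessary? Exhibiting an atom that is hard to sample does not settle this, because that atom may almost never be useful. Nor is it enough that exploration can start only on a rare event. Sellke and Slivkins (2021) showed how to grow an exponentially small probability of exploration to one in polynomially many rounds.

We approach the question through two features of the guarantee of Mansour et al. (2020) for multi-armed bandits. Their algorithm needs only approximate knowledge of the users' priors, and their regret bound holds for every realization of the mean rewards. In combinatorial semi-bandits, we show that *each feature alone* forces an exponential loss.

**Our contributions.** Call the *price* of a requirement the smallest $C$ such that regret $C\sqrt{T\log T}$ can be guaranteed for every horizon $T$ and every family of arms. Without incentives, the price is polynomial in $d$. For uniform priors we obtain the following, up to factors polynomial in $d$.

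| What the planner knows | Benchmark | Price |
|---|---|---|
| Prior means, and each density up to $e^{\pm\eta}$ | Best arm, on average over the prior | $\exp(\Theta(\eta d))$ |
| The exact prior | $(\frac12+\epsilon)\times$ best arm, for all mean rewards | $\exp(\Theta(\epsilon^2d))$ |

Thus a polynomial price requires knowing the densities to relative accuracy $O(\log d/d)$, and this accuracy suffices (Section 3). The second row is in exactly the model of Hu et al., and shows that a polynomial price buys a factor-two approximation and essentially no more (Section 4).

Against the best arm itself, we get regret $2^{O(d)}\log T+O(d\sqrt{T\log(dT)})$ for every family and all mean rewards. The term $2^{O(d)}$ is optimal up to the constant in the exponent. It is smaller than the $d^{\Omega(d)}$ rounds that can be needed to sample every atom even once.

**Discussion.** The upper bounds hold for a class of priors that includes Beta distributions with bounded integer parameters. We do not match the constants in the exponents, and we do not address running time.

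As in Hu et al., the algorithm communicates only by recommending an arm. This is without loss of generality when the prior is known exactly. In Section 3 it is a restriction, and we make no claim about mechanisms that send richer messages or elicit beliefs.

**Related work.** The closest follow-up to Hu et al. is Sellke (2023). He bounds the time to sample all atoms in terms of the value of a prior-dependent zero-sum game. He also gives a linear bandit in which exploring one direction takes $e^{\Omega(d)}$ rounds, and Schiffer and Sellke (2025) remove that barrier for the unit ball. These results concern sample collection under a known prior. Kalvit et al. (2024) study posterior sampling after a warm start, including in semi-bandits. Wang and Chen (2018) prove an exponential regret bound for combinatorial Thompson Sampling, which is specific to that algorithm. We know of no earlier regret lower bound that is exponential in $d$ and caused by incentives under independent uniform priors.

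Several papers relax knowledge of the prior. Mansour et al. (2020) give "detail-free" algorithms for independent arms, and Zu et al. (2021) study robust persuasion. Ramalingam et al. (2026) obtain approximate incentives without knowing the priors, for users who are unsure of their arrival time. Chakarov et al. (2026) give examples in which outside information defeats incentive-compatible advice. Our neighborhoods of priors are a mean-preserving variant of the density bands of DeRobertis and Hartigan (1981).

Our algorithms borrow hidden exploration from Mansour et al. (2020), padding and exponential growth from Sellke and Slivkins (2021), and the use of convexity to obtain incentive margins from Sellke (2023). The proof of Theorem 4.1 is a concentration argument in the spirit of the sample-complexity lower bounds in the last two papers.

## 2 Problem Formulation and Preliminaries

**Combinatorial semi-bandits.** There are $d\ge2$ atoms, a known horizon $T\ge2$, and a family $\mathcal A$ of subsets of $[d]$, called arms. Atom $\ell$ has mean reward $\theta_\ell\in[0,1]$. In round $t$ the algorithm recommends an arm $A^{(t)}$ and observes an independent Bernoulli$(\theta_\ell)$ reward for each $\ell\in A^{(t)}$.

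We identify arms with their indicator vectors, write $\mu(A)=\langle\theta,A\rangle$, and let $A^*$ maximize $\mu$. As in Chen et al. (2013), the $\alpha$-regret is
$$\mathrm{Reg}_\alpha(T,\theta)=\sum_{t\le T}\mathbb E\big[\alpha\,\mu(A^*)-\mu(A^{(t)})\,\big|\,\theta\big].$$
*Bayesian regret* under a prior is the expectation of $\mathrm{Reg}_1(T,\theta)$ under that prior.

**Priors.** There is a reference prior $P=P_1\times\dots\times P_d$ with means $\theta^0_\ell$. Probabilities and expectations refer to $P$ unless indicated otherwise.

We call $P$ *regular* if, for a fixed integer $M$, each $P_\ell$ has a density $f_\ell$ with $f_\ell^{1/M}$ concave on $[0,1]$, and each $\theta^0_\ell$ is a multiple of $1/M$. A Beta$(a,b)$ prior with positive integer parameters qualifies whenever $a+b$ divides $M$. The notations $O(\cdot)$ and $\mathrm{poly}(\cdot)$ hide constants that depend only on $M$.

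**Incentive-compatibility.** An algorithm is *BIC for a prior $Q$* if
$$\mathbb E_Q\big[(\mu(A)-\mu(A'))\,\mathbf 1\{A^{(t)}=A\}\big]\ge0\qquad\text{for all } t \text{ and all } A,A'\in\mathcal A.\tag{1}$$
For $\eta\in[0,1]$, let $\mathcal Q_\eta$ consist of the product priors $Q$ that have the same means as $P$ and satisfy $e^{-\eta}\le dQ_\ell/dP_\ell\le e^\eta$ for every atom. An algorithm is *$\eta$-robust* if it is BIC for every $Q\in\mathcal Q_\eta$. For $\eta=0$ this is the usual BIC property.

**Conventions.** Every atom lies in some arm. As in Hu et al., no arm contains another. Ties are broken by a fixed rule. We write $A_0$ for an arm with the largest prior mean; all priors in $\mathcal Q_\eta$ agree on it.

The only outside tools are Hoeffding's (1963) bounds. If $Y$ is a sum of independent variables whose ranges have lengths $b_i$, then for $s,x\ge0$,
$$\mathbb E\,e^{s(Y-\mathbb EY)}\le e^{s^2\sum b_i^2/8},\qquad \Pr[Y-\mathbb EY\ge x]\le e^{-2x^2/\sum b_i^2}.$$

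## 3 Robust incentives cost $\exp(\Theta(\eta d))$

Our main result is that a small uncertainty about the users' beliefs can stop all exploration for exponentially many rounds.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds. For every $d\ge70$ there is a family of arms on which, for uniform $P$ and any $\eta\in[0,1]$, every $\eta$-robust algorithm*

*(a) recommends an arm other than $A_0$ in the first $t$ rounds with probability at most $4t\,e^{-c\eta d}$;*

*(b) has Bayesian regret at least $c\,d\cdot\min\{T,\ e^{c\eta d}\}$ under $P$.*

*Both statements remain true if users accept any recommendation whose posterior mean is within $d/1000$ of the best.*

The exponent has the right order.

**Theorem 3.2.** *Let $P$ be regular. For every family of arms and every $\eta\in[0,1]$, there is an $\eta$-robust algorithm whose Bayesian regret under each $Q\in\mathcal Q_\eta$ is at most*
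$$\mathrm{poly}(d)\cdot e^{7\eta d}\sqrt{T\log T}.$$
*On the instance of Theorem 3.1, an $\eta$-robust algorithm can sample every atom within $\mathrm{poly}(d)\,e^{6\eta d}$ rounds.*

**Remark 3.3.** Every $Q\in\mathcal Q_\eta$ has $\chi^2(Q\|P)\le(1+(e^\eta-1)^2)^d-1$, so its total variation distance from $P$ is $O(\eta\sqrt d)$. Take $\eta=d^{-2/3}$. An observer who sees all of $\theta$ then has vanishing advantage in distinguishing $Q$ from $P$. Yet regret is linear for $\exp(\Omega(d^{1/3}))$ rounds.

**Remark 3.4.** The proof of Theorem 3.1 uses only two per-atom priors: the uniform one, and its mixture with a little Beta$(2,2)$. Both are regular, so each product prior in the proof has a polynomial price on its own, by Theorem 3.2.

*Proof Sketch for Theorem 3.1 (full proof in Appendix A).* The arm $A_0$ has $1.8m$ atoms, where $m=\Theta(d)$. The other arms are all $m$-subsets of the remaining atoms. The best of these is typically much better than $A_0$, but any fixed one is typically much worse.

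To explore with such an arm $A$, the algorithm must also recommend $A$ on occasions when it is good. Apart from a negligible event, most atoms of $A$ are then close to $1$. A user with slightly lighter tails on exactly these atoms considers such occasions $e^{\Omega(\eta m)}$ times less likely. Her estimate of how often $A$ is recommended blindly does not change. Summing her constraint over all $A$ bounds the total probability of exploration. ∎

*Proof Sketch for Theorem 3.2 (full proof in Appendices B and C).* Freeze rarely useful atoms at their prior means. For each relevant arm, the mean reward vectors at which it is nearly best form a convex set. Contracting this set slightly toward a vertex of the cube creates a margin and keeps half of its prior mass. Hence any accurate exploitation rule gives each arm an incentive surplus proportional to the probability that it is best. Changing the prior costs a factor $e^{O(\eta d)}$. We spend the surplus on arms drawn from the prior distribution of the best arm, and let the probability of exploration grow geometrically. ∎

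### 3.1 Users with random priors

Theorem 3.1 lets the objecting prior depend on the recommended arm. The obstacle persists, with a smaller exponent, if priors are random and objectors simply opt out.

Use the same instance. Let $\phi(x)=6x(1-x)-1$ and $h=\eta/540$. Each user has a private *type* $\zeta$, consisting of a uniformly random sign for each atom outside $A_0$. All signs are independent of one another and of $\theta$. Her prior $Q^\zeta\in\mathcal Q_\eta$ has density $1+h\zeta_\ell\phi$ on these atoms and is uniform on $A_0$.

Each user knows the algorithm and how the other users behave. She plays either the recommended arm or $A_0$, whichever has the larger posterior mean. The algorithm observes what is played and need not be BIC.

**Theorem 3.5.** *For every algorithm, the probability that an arm other than $A_0$ is played in the first $t$ rounds is at most $5t\,e^{-c\eta^2d}$, for an absolute constant $c>0$.*

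The proof is in Appendix A. We do not prove a matching upper bound for this variant.

## 4 Guarantees for all mean rewards

We now return to an exactly known prior, and ask for a guarantee that holds for every $\theta$. The approximation factor attainable at a polynomial price turns out to be the prior mean of an atom.

**Theorem 4.1.** *Let all atoms have the same prior, with mean $\theta^0>0$. Let $\alpha=\theta^0+\epsilon\le1$, where $\epsilon d\ge32$. There is a family of two arms such that, for every BIC algorithm and every $T\le\frac\epsilon2\exp\big((\theta^0\epsilon)^2d/128\big)$,*
$$\sup_\theta\ \mathrm{Reg}_\alpha(T,\theta)\ \ge\ \epsilon dT/16.$$

**Theorem 4.2.** *Let $P$ be regular and let the family of arms be arbitrary.*

*(a) There is a $1$-robust algorithm such that, for all $\theta$,*
$$\mathrm{Reg}_1(T,\theta)\le 2^{O(d)}\log T+O\big(d\sqrt{T\log(dT)}\big).$$

*(b) Let $\alpha=\min_\ell\theta^0_\ell+\epsilon\le1$, where $\epsilon\ge0$. There is a BIC algorithm such that, for all $\theta$,*
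$$\mathrm{Reg}_\alpha(T,\theta)\le\mathrm{poly}(d)\cdot e^{O(\epsilon^2d)}\sqrt{T\log T}.$$

**Remark 4.3.** Part (a) cannot be obtained by first sampling all atoms and charging those rounds to regret. With uniform priors and arms $[d-1]$ and $\{d\}$, a BIC algorithm needs at least $d^{d-1}e^{-d}$ rounds to sample atom $d$ almost surely (Appendix A.2).

*Proof Sketch for Theorem 4.2 (full proof in Appendix C).* Give unexplored atoms an optimistic score, explore the best-scoring arm, and repeat at most $d$ times.

For (a), the score is $2$. Dividing all scores by $4$ leaves the chosen arm unchanged and produces a plausible vector of mean rewards. So each arm is explored at most $2^{O(d)}$ times more often than it is nearly best.

For (b), the score exceeds the prior mean by about $\epsilon$. We justify this optimism by an event on which the new atoms really are that good in conditional expectation. A second-moment bound gives such an event of probability $e^{-O(\epsilon^2d)}/\mathrm{poly}(d)$. ∎

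## A Lower bounds (proofs for Sections 3 and 4)

### A.1 Proofs of Theorems 3.1 and 3.5

Let $m=5\lfloor d/70\rfloor$, so that $m\ge d/28$. The arm $A_0$ has $9m/5$ atoms. The other arms, called *small*, are all $m$-subsets of the remaining $r=d-9m/5\ge10m+9$ atoms. The $i$-th largest of $r$ uniform variables has mean $1-i/(r+1)$. Hence
$$\mathbb E\,\mu(A_0)=0.9m,\qquad \mathbb E\,\mu(A^*)\ge m-\frac{m(m+1)}{2(r+1)}\ge0.95m.\tag{A.1}$$

Recall that $\phi(x)=6x(1-x)-1$ and $h=\eta/540$. The function $\phi$ is concave, takes values in $[-1,\frac12]$, and satisfies $\int_0^1\phi=\int_0^1x\phi=0$. So $1\pm h\phi$ are densities with mean $\frac12$ and values in $[e^{-\eta},e^\eta]$.

For a small arm $A$, define the events
$$\mathcal H_A=\{\mu(A)\ge5m/6\},\qquad\mathcal L=\{\mu(A_0)\le13m/15\}.$$
Since $\phi$ decreases on $[\frac12,1]$ and $\phi(5/6)=-1/6$, Jensen's inequality gives the first bound below. Hoeffding's inequality gives the second:
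$$\sum_{\ell\in A}\phi(\theta_\ell)\le-m/6\ \text{ on }\mathcal H_A,\qquad P[\mathcal L]\le e^{-m/810}.\tag{A.2}$$

Fix a round $t$. Let $F_A$ be the event that $A^{(t)}=A$ and that only $A_0$ has been played before round $t$. In the models of both theorems, $\Pr[F_A\mid\theta]$ depends only on the coordinates of $\theta$ in $A_0$.

**Claim A.1.** *Let $A$ be small, and let $Q\in\mathcal Q_\eta$ be uniform on the atoms of $A_0$. If $\mathbb E_Q[(\mu(A)-\mu(A_0)+m/30)\mathbf 1\{A^{(t)}=A\}]\ge0$, then*
$$P[F_A]\le\tfrac12\,Q[A^{(t)}=A,\ \mathcal H_A]+3\,Q[A^{(t)}=A,\ \mathcal L].$$

*Proof.* Write
$$\mu(A)-\mu(A_0)+m/30=\big(\mu(A)-5m/6\big)+\big(13m/15-\mu(A_0)\big).$$
We have $Q[F_A]=P[F_A]$, and $F_A$ is independent of $\mu(A)$ under $Q$. So the integral of the first term over $F_A$ is $-(m/3)P[F_A]$. On the rest of $\{A^{(t)}=A\}$, the first term is at most $(m/6)\mathbf 1_{\mathcal H_A}$. The second term is always at most $m\mathbf 1_{\mathcal L}$. Rearranging gives the claim. ∎

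*Proof of Theorem 3.1.* For a small arm $A$, let $Q^A$ have density $1+h\phi$ on the atoms of $A$ and be uniform elsewhere. The claim applies to $Q^A$, even with the tolerance $d/1000\le m/30$.

The ratio $dQ^A/dP$ is at most $\exp\big(h\sum_{\ell\in A}\phi(\theta_\ell)\big)$. This is at most $e^{-hm/6}$ on $\mathcal H_A$, and at most $e^{hm/2}$ everywhere. Thus
$$P[F_A]\le\tfrac12e^{-hm/6}\,P[A^{(t)}=A]+3e^{hm/2}\,P[A^{(t)}=A,\ \mathcal L].$$
All probabilities now refer to the same prior, so we may sum over $A$. By (A.2) and $h\le1/540$,
$$\sum_AP[F_A]\le\tfrac12e^{-hm/6}+3e^{hm/2-m/810}\le4e^{-hm/6}.$$
The left side is the probability that the first small arm is recommended in round $t$. Summing over rounds proves (a).

For (b), note that $\mathbb E\,\mu(A^{(t)})\le0.9m+mP[A^{(t)}\ne A_0]$. By (A.1), each round $t\le e^{hm/6}/160$ has Bayesian regret at least $m/40$. So does round $1$, since $A^{(1)}$ is independent of $\theta$. All other rounds have nonnegative regret. ∎

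*Proof of Theorem 3.5.* Let $\zeta$ be the type of user $t$. Put $Z_A=\sum_{\ell\in A}\zeta_\ell$ and $p=e^{-h^2m/288}$. If type $\zeta$ follows the recommendation $A$, then Claim A.1 applies to $Q^\zeta$. Therefore
$$\begin{aligned}P[F_A]\,\mathbf 1\{\zeta\text{ follows }A\}\le{}&P[F_A]\,\mathbf 1\{Z_A<-hm/12\}\\&+\tfrac12\,\mathbf 1\{Z_A\ge-hm/12\}\,Q^\zeta[A^{(t)}=A,\ \mathcal H_A]+3\,Q^\zeta[A^{(t)}=A,\ \mathcal L].\end{aligned}$$
Average over $\zeta$ and sum over small arms $A$. The left side becomes the probability that the first small arm is played in round $t$. The first term on the right contributes at most $p$, by Hoeffding's inequality.

For the other two terms, draw $\zeta$ uniformly, draw $\theta\sim Q^\zeta$, and run the process up to the recommendation in round $t$. In this experiment $\theta$ is uniform. Given $\theta$, the signs $\zeta_\ell$ are independent of each other and of $A^{(t)}$, and have means $h\phi(\theta_\ell)$. On $\mathcal H_A$ we have $\mathbb E[Z_A\mid\theta]\le-hm/6$ by (A.2), so $\Pr[Z_A\ge-hm/12\mid\theta]\le p$.

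These two terms thus contribute at most $p/2+3P[\mathcal L]$. The total is at most $5p$, and we sum over rounds. ∎

### A.2 Proofs of Theorem 4.1 and Remark 4.3

Suppose there are two arms $A_0,A_1$, and let $Y=\mu(A_1)-\mu(A_0)$. If $A_1$ is recommended in round $t$ with positive probability, BIC gives $\mathbb E[Y\mid A^{(t)}=A_1]\ge0$. By Jensen's inequality, $\mathbb E[e^{sY}\mid A^{(t)}=A_1]\ge1$ for $s\ge0$. Hence
$$P[A^{(t)}=A_1]\le\mathbb E\,e^{sY}.\tag{A.3}$$

For Remark 4.3, take $A_1=\{d\}$ and $s=d$. The right side of (A.3) is at most $e^dd^{-(d-1)}$, and a union bound over rounds finishes the proof.

For Theorem 4.1, choose an integer $k\in[\epsilon d/16,\epsilon d/8]$ with the same parity as $d$. Partition $[d]$ into $A_1$ of size $m=(d-k)/2\ge7d/16$ and $A_0$ of size $m+k$. Then $\mathbb EY=-\theta^0k$. With $s=4\theta^0k/d$, (A.3) gives
$$P[A^{(t)}=A_1]\le e^{-2(\theta^0k)^2/d}\le e^{-(\theta^0\epsilon)^2d/128}.$$
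So $A_1$ is recommended at all during the $T$ rounds with probability at most $\epsilon/2$.

The probability of this event given $\theta$ does not depend on the coordinates in $A_1$. It is therefore unchanged if we set these coordinates to $1$ and draw the others from the prior. Under this distribution, the expected $\alpha$-regret of each round is at least
$$(\theta^0+\epsilon)m-\theta^0(m+k)-\epsilon m/2\ \ge\ \epsilon m/2-k\ \ge\ \epsilon d/16.$$
Some $\theta$ has total $\alpha$-regret at least the average. ∎

## B Tools for the upper bounds

From now on $P$ is regular. Put $\Lambda=e^{\eta d}$, so that $\Lambda^{-1}\le dQ/dP\le\Lambda$ for all $Q\in\mathcal Q_\eta$. Define
$$\gamma=\frac1{4M(M+1)d},\qquad\xi=\frac\gamma{8\Lambda^2},\qquad\delta=(2Md)^{-(M+1)d},\qquad N=\Big\lceil\frac{4d^2}{\xi^2}\ln\frac{4d^2T}{\xi\delta}\Big\rceil.$$
Note that $N\le\mathrm{poly}(d)\,\Lambda^4\log T$.

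Concavity of $f_\ell^{1/M}$ gives $f_\ell(\rho x+(1-\rho)v)\ge\rho^Mf_\ell(x)$ for $\rho,x,v\in[0,1]$. So, by a change of variables, for $S\subseteq[d]$, measurable $K\subseteq[0,1]^S$ and $v\in[0,1]^S$,
$$P[\theta_S\in\rho K+(1-\rho)v]\ \ge\ \rho^{(M+1)|S|}\,P[\theta_S\in K].\tag{B.1}$$

For random arms $B$ and $C$, say that $C$ *pads $B$ at rate $\lambda$* if
$$\mathbb E_Q\big[(\mu(A)-\mu(A'))\,(\mathbf 1\{C=A\}+\lambda\mathbf 1\{B=A\})\big]\ge0\quad\text{for all }A,A'\in\mathcal A,\ Q\in\mathcal Q_\eta.\tag{B.2}$$
Condition (1) is linear in the distribution of the recommendation. So a round is $\eta$-robust if it uses independent randomness to recommend $C$ with some probability $p$, $B$ with probability $\lambda p$, and $A_0$ otherwise.

### B.1 Accurate exploitation pays for exploration

Fix $S\subseteq[d]$. For $x\in\mathbb R^S$, let $\bar x\in\mathbb R^d$ extend $x$ by the prior means. Fix an inclusion-minimal subfamily $\mathcal A_S\subseteq\mathcal A$ such that
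$$\max_{A\in\mathcal A_S}\langle\bar x,A\rangle=\max_{A\in\mathcal A}\langle\bar x,A\rangle\qquad\text{for all }x\in[0,1]^S.$$
We have $\mathcal A_{[d]}=\mathcal A$, because each arm is the unique maximizer at its own indicator vector.

For $A\in\mathcal A_S$ and $x\in[0,1]^S$, define
$$g_A(x)=\min_{A'\in\mathcal A_S\setminus\{A\}}\langle\bar x,A-A'\rangle,\qquad K_A^{\pm}=\{x:g_A(x)\ge\pm\gamma\},\qquad w_A=P[\theta_S\in K_A^-].$$
If $|\mathcal A_S|=1$, we set $g_A=+\infty$, and the next two lemmas are immediate. Otherwise $g_A$ is concave and $d$-Lipschitz in the sup norm. It is nondecreasing in the coordinates in $A$ and nonincreasing in the others.

**Lemma B.1.** *For every $A\in\mathcal A_S$, we have $P[\theta_S\in K_A^+]\ge\max\{\delta,\,w_A/2\}$. In particular, $w_A\ge\delta$.*

*Proof.* By minimality, $g_A$ is positive somewhere. By monotonicity, $g_A(v)>0$, where $v$ is the indicator vector of $A\cap S$. All coordinates of $\bar v$ are multiples of $1/M$, so $g_A(v)\ge1/M$.

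All points of the cube within sup-distance $1/(2Md)$ of $v$ therefore lie in $K_A^+$. By (B.1), they have probability at least $\delta$.

Next let $s=1/(2(M+1)d)$, so that $s/M=2\gamma$. For $x\in K_A^-$, concavity gives $g_A((1-s)x+sv)\ge-\gamma+s/M=\gamma$. By (B.1),
$$P[\theta_S\in K_A^+]\ge(1-s)^{(M+1)d}\,w_A\ge w_A/2.\qquad∎$$

Call a random arm *$S$-based* if it takes values in $\mathcal A_S$ and its law given $\theta$ depends only on $\theta_S$. Call an $S$-based arm $C$ *$S$-accurate* if, with probability at least $1-\xi\delta/d$ under $P$,
$$\langle\bar\theta_S,C\rangle\ge\max_{A\in\mathcal A}\langle\bar\theta_S,A\rangle-\xi.$$

**Lemma B.2.** *Let $C$ be $S$-accurate. Let $B$ be $S$-based, with $P[B=A]\le Lw_A$ for all $A\in\mathcal A_S$. Then $C$ pads $B$ at every rate $\lambda\in[0,\xi/(dL)]$. In particular, recommending $C$ alone is $\eta$-robust.*

*Proof.* We may assume $A\in\mathcal A_S$. First let $A'\in\mathcal A_S\setminus\{A\}$, and let $\mathcal E$ be the event that the accuracy inequality fails. Outside $\mathcal E$, the event $\theta_S\in K_A^+$ forces $C=A$, and $C=A$ forces $g_A(\theta_S)\ge-\xi$. Hence, pointwise,
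$$\langle\bar\theta_S,A-A'\rangle\,\mathbf 1\{C=A\}\ \ge\ \gamma\,\mathbf 1\{\theta_S\in K_A^+\}-\xi\,\mathbf 1\{\theta_S\in K_A^-\}-2d\,\mathbf 1_{\mathcal E}.$$
Under $Q$, the coordinates outside $S$ are independent of $C$ and have means $\theta_\ell^0$. Take expectations, and write $p=P[\theta_S\in K_A^+]$. By Lemma B.1,
$$\mathbb E_Q\big[(\mu(A)-\mu(A'))\mathbf 1\{C=A\}\big]\ \ge\ \frac{\gamma p}\Lambda-2\Lambda\xi p-2\Lambda\xi p\ =\ 4\Lambda\xi p\ \ge\ 2\Lambda\xi w_A.$$
The term of (B.2) that involves $B$ is at least $-\lambda d\Lambda Lw_A\ge-\Lambda\xi w_A$. This proves (B.2) for $A'\in\mathcal A_S$.

Now let $W=\mathbf 1\{C=A\}+\lambda\mathbf 1\{B=A\}$, and assume $\mathbb E_QW>0$. The vector $\mathbb E_Q[\theta W]/\mathbb E_Q[W]$ has the form $\bar x$ with $x\in[0,1]^S$. We have shown that $A$ maximizes $\langle\bar x,\cdot\rangle$ over $\mathcal A_S$. It therefore does so over $\mathcal A$. ∎

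### B.2 Estimation

We represent the samples that a procedure uses by an i.i.d. Bernoulli$(\theta_\ell)$ sequence for each atom, read in order. Let $\hat\theta_{\ell,n}$ be the average of the first $n$ entries. Let $G$ be the event that $|\hat\theta_{\ell,n}-\theta_\ell|\le\xi/(2d)$ for all $\ell$ and all $N\le n\le N+T$. Hoeffding's inequality and a union bound give
$$\Pr[G^c\mid\theta]\le\xi\delta/(dT)\qquad\text{for every }\theta.\tag{B.3}$$
Consequently, the best arm of $\mathcal A_S$ for the estimates $(\hat\theta_{\ell,N})_{\ell\in S}$ is $S$-accurate. We call it the *empirical $S$-best arm*.

We also use the standard optimistic algorithm (Chen et al., 2013; Kveton et al., 2015). Given $S$ and a subfamily $\mathcal B$, the routine $\mathrm{UCB}(S,\mathcal B)$ starts with exactly $N$ samples of each atom of $S$. In each round it sets $X_\ell=\hat\theta_{\ell,n}+\sqrt{\ln(2dT)/n}$ for $\ell\in S$, where $n$ is its current number of samples of $\ell$. It then plays a maximizer of $\langle\bar X,\cdot\rangle$ in $\mathcal B$. The *shortfall* of the round is $\max_{A\in\mathcal B}\langle\bar\theta_S,A-A^{(t)}\rangle$.

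**Lemma B.3.** *On $G$, every shortfall is at most $\xi$. For every $\theta$, the expected total shortfall over at most $T$ rounds is at most $4d\sqrt{T\ln(2dT)}+1$. Both statements allow $S$ and $\mathcal B$ to depend on the initial samples.*

*Proof.* The confidence radius $\sqrt{\ln(2dT)/n}$ is at most $\xi/(2d)$. So on $G$ we have $|X_\ell-\theta_\ell|\le\xi/d$, which gives the first statement.

With probability at least $1-1/(dT)$, every $\hat\theta_{\ell,n}$ with $N\le n\le N+T$ is within its confidence radius of $\theta_\ell$. Then $X\ge\theta_S$, so each shortfall is at most twice the sum of the radii of the atoms played. Each atom contributes at most $\sum_{n\le T}2\sqrt{\ln(2dT)/n}\le4\sqrt{T\ln(2dT)}$ in total. On the complementary event, the total shortfall is at most $dT$. ∎

### B.3 Running a padded procedure

**Lemma B.4.** *Let $\Pi$ be any $n$-round bandit algorithm, and let $B_1,\dots,B_n$ be the arms it plays. Let $C_1,\dots,C_n$ be randomized functions of its complete transcript. Suppose that each $C_i$ pads $B_i$ at rate $\lambda\in(0,1]$. Then there is an $\eta$-robust algorithm which, after a fixed number*
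$$T_0=O\big((n+N)\,\lambda^{-1}d^2\log d\big)$$
*of rounds, holds a transcript whose law given $\theta$ is that of $\Pi$.*

*Proof.* Draw $u$ uniformly from $[0,1]$, once and independently of everything else.

*Step 1: sample all atoms on a rare event.* Let $S_0=\emptyset$. While $S_j\ne[d]$, let $D_j\in\mathcal A_{S_j}$ be a best arm at the point $x=0\in[0,1]^{S_j}$, and put $S_{j+1}=S_j\cup D_j$. The best value at this point is positive, so $D_j\not\subseteq S_j$. Thus $S_k=[d]$ for some $k\le d$. These sets are deterministic.

Put $\lambda_0=\xi\delta/d$ and $E_j=\{u\le(\lambda_0/2)^j\}$. For $j=0,\dots,k-1$, run a phase of $n+N$ rounds:

- On $E_{j+1}$, recommend $D_j$.
- On $E_j\setminus E_{j+1}$, recommend the empirical $S_j$-best arm.
- Outside $E_j$, recommend $A_0$.

On $E_j$, the earlier phases have supplied at least $n+N$ samples of each atom in $S_j$, so the second rule is well defined. The probabilities of the first two cases are in ratio at most $\lambda_0$. Lemma B.2, with $B=D_j$ and $L=1/\delta$, shows that these rounds are $\eta$-robust.

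On $E_k$, every atom has at least $n$ samples. We use them to simulate $\Pi$ offline and store the transcript.

*Step 2: grow the event.* Let $J=\lceil k\ln(2/\lambda_0)/\ln(1+\lambda)\rceil$ and $F_j=\{u\le(1+\lambda)^{j-J}\}$. Then $F_0\subseteq E_k$, and $F_J$ is certain. For $j=1,\dots,J$, run a phase of $n$ rounds. In its $i$-th round:

- On $F_{j-1}$, recommend $C_i$, computed from the stored transcript.
- On $F_j\setminus F_{j-1}$, execute round $i$ of a fresh run of $\Pi$, and store its transcript at the end of the phase.
- Outside $F_j$, recommend $A_0$.

By induction, given $\theta$ and any value of $u$ in $F_j$, the transcript stored after phase $j$ has the law of $\Pi$. Since $P[F_j\setminus F_{j-1}]=\lambda P[F_{j-1}]$, these rounds are $\eta$-robust by (B.2).

Finally, $\ln(2/\lambda_0)=O(d\log d)$, which gives the bound on $T_0$. ∎

Below, if $T_0>T$, the algorithm simply stops at the horizon. In either case these initial rounds contribute at most $dT_0$ to regret.

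## C Upper bounds (proofs for Sections 3 and 4)

### C.1 Proof of Theorem 3.2

For $S\subseteq[d]$, let $\pi_S\in\mathcal A_S$ maximize $\langle\bar\theta_S,\cdot\rangle$, and let $V(S)=\mathbb E\langle\bar\theta_S,\pi_S\rangle$. Replacing $\theta_\ell$ by its mean lowers the value of $\pi_S$ by at most $\mathbf 1\{\ell\in\pi_S\}$. So
$$V(S\setminus\{\ell\})\ge V(S)-P[\ell\in\pi_S].$$

Let $q=\sqrt{(\ln T)/T}$. Start from $S=[d]$. As long as some $\ell\in S$ has $P[\ell\in\pi_S]<q$, remove one such atom. The final set is deterministic and satisfies
$$V(S)\ge\mathbb E\,\mu(A^*)-dq,\qquad P[\ell\in\pi_S]\ge q\ \text{ for all }\ell\in S.$$

The procedure $\Pi$ treats each $\ell\in S$ in turn. It draws an arm from the distribution of $\pi_S$ conditioned on $\ell\in\pi_S$, independently of the true $\theta$, and plays it $N$ times. Each such arm $B$ is $S$-based and satisfies
$$P[B=A]\le P[\pi_S=A]/q\le w_A/q.$$
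By Lemma B.2, the empirical $S$-best arm pads it at rate $\xi q/d$. Lemma B.4 therefore runs $\Pi$ in $T_0\le\mathrm{poly}(d)\,\Lambda^6q^{-1}\log T$ rounds.

Afterwards, run $\mathrm{UCB}(S,\mathcal A_S)$, starting from the first $N$ samples of each atom of $S$ in the transcript. Its arms are $S$-accurate by (B.3) and Lemma B.3, so these rounds are $\eta$-robust. They are also independent of the coordinates of $\theta$ outside $S$, so $\mathbb E\,\mu(A^{(t)})=\mathbb E\langle\bar\theta_S,A^{(t)}\rangle$.

The Bayesian regret under $P$ is thus at most
$$dT_0+dqT+4d\sqrt{T\ln(2dT)}+1\ \le\ \mathrm{poly}(d)\,\Lambda^6\sqrt{T\log T}.$$
Since $\mathrm{Reg}_1\ge0$, passing to $Q\in\mathcal Q_\eta$ costs at most one more factor of $\Lambda$.

For the instance of Theorem 3.1, take $S=[d]$, and set $T=2$ in the definition of $N$. By (A.1), $P[A^*\ne A_0]\ge1/20$. By symmetry, each atom outside $A_0$ lies in $A^*$ with probability at least $q=1/(20d)$. Treat these atoms as above, and let $\Pi$ also play $A_0$ for $N$ rounds, with $C_i=A_0$ in those rounds. Lemma B.4 then samples every atom within $\mathrm{poly}(d)\,\Lambda^6$ rounds. ∎

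### C.2 Proof of Theorem 4.2(a)

Both parts of the theorem use the following procedure $\Pi$. Its parameters are a phase length $n_0$, optimistic scores $o_\ell$, and estimates $y_\ell$ computed from the first $n_0$ samples of atom $\ell$.

Let $U_0=\emptyset$. For $j=0,\dots,d$, define
$$z^j_\ell=\begin{cases}y_\ell,&\ell\in U_j,\\o_\ell,&\ell\notin U_j,\end{cases}\qquad B_j=\arg\max_{A\in\mathcal A}\langle z^j,A\rangle.$$
If $j<d$, play $B_j$ for $n_0$ rounds and set $U_{j+1}=U_j\cup B_j$. Once $B_j\subseteq U_j$, nothing changes any more. Until then, $U_j$ grows strictly. Hence $B_d\subseteq U_d$.

For (a), take $\eta=1$, $n_0=N$, $o_\ell=2$ and $y_\ell=\hat\theta_{\ell,N}$. We apply Appendix B.1 with $S=[d]$.

*The output is accurate.* On $G$, every arm $A$ satisfies
$$\mu(A)+\mathbf 1\{A\not\subseteq U_d\}\le\langle z^d,A\rangle+\xi/2\le\langle z^d,B_d\rangle+\xi/2\le\mu(B_d)+\xi.$$
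So $B_d$ is $[d]$-accurate, and $A^*\subseteq U_d$ on $G$.

*No arm is explored too often.* Fix an arm $A$. For $U\subseteq[d]$, let
$$K_U=\{x\in[0,1]^U:\ g_A(x/4,\tfrac12)\ge-\gamma\},$$
where $(x/4,\frac12)$ has all coordinates outside $U$ equal to $\frac12$. If $B_j=A$, then $g_A(z^j/4)\ge0$. So on $G$, the event $\{B_j=A,\ U_j=U\}$ implies $\theta_U\in K_U$.

By monotonicity, $K_A^-$ contains every vector whose $U$-part lies in $K_U/4$, whose coordinates in $A\setminus U$ are at least $\frac12$, and whose remaining coordinates are at most $\frac12$. By independence and (B.1),
$$w_A\ge4^{-(M+1)d}\,P[\theta_U\in K_U].$$
Sum over the $2^d$ sets $U$, and add $P[G^c]\le\delta\le w_A$. This gives $P[B_j=A]\le2^{(2M+4)d}\,w_A$.

*The algorithm.* By Lemma B.2, $B_d$ pads every round of $\Pi$ at rate $2^{-O(d)}$. Lemma B.4 runs $\Pi$ in $T_0=2^{O(d)}\log T$ rounds. Then run $\mathrm{UCB}(U_d,\mathcal B)$, where $\mathcal B$ consists of the arms contained in $U_d$.

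On $G$ we have $A^*\in\mathcal B$, so shortfall equals regret. By Lemma B.3, the arms played are $[d]$-accurate, so these rounds are $1$-robust. By (B.3) and Lemma B.3, for every $\theta$,
$$\mathrm{Reg}_1(T,\theta)\le dT_0+4d\sqrt{T\ln(2dT)}+2.\qquad∎$$

### C.3 Proof of Theorem 4.2(b)

By (B.1), each $P_\ell$ gives mass at least $4^{-(M+1)}$ to each of $[0,\frac14]$ and $[\frac34,1]$. Hence $\mathrm{Var}(\theta_\ell)\ge\sigma^2:=4^{-(M+3)}$. Put
$$\epsilon'=\epsilon+d^{-1/2},\qquad\kappa=2\epsilon'/\sigma^2.$$
If $\kappa>1$, then $d=O(\epsilon^2d+1)$, and part (a) already gives the result. So assume $\kappa\le1$.

Use the procedure of Appendix C.2 with $\eta=0$, $n_0=\lceil\sqrt T\rceil$ and $o_\ell=\theta^0_\ell+\epsilon'$. Let $y_\ell$ be the posterior mean of $\theta_\ell$ given its first $n_0$ samples.

*Padding phase $j$.* Condition on the data $H_j$, which consists of $U_j$ and the first $n_0$ samples of its atoms. This fixes $B_j$. The atoms remain independent, and those outside $U_j$ still follow their priors.

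Let $I=B_j\setminus U_j$, and let $r_\ell$ be the first sample of atom $\ell\in I$. Define
$$\psi=\prod_{\ell\in I}\big(1+\kappa(r_\ell-\theta^0_\ell)\big),\qquad W=e^{\kappa^2d/4}/\epsilon',\qquad\lambda=\frac1{2W}.$$
Then $\psi\ge0$, $\mathbb E\psi=1$ and $\mathbb E\psi^2\le e^{\kappa^2d/4}$.

To choose the padding arm $C$, *accept* with probability $a=\min\{1,\psi/W\}$. On acceptance, set $C=B_j$. On rejection, let $C$ be the best arm in expectation given $H_j$ and rejection. The rejection branch contributes a nonnegative amount to (B.2). It remains to show that $B_j$ is a best arm for the vector
$$x=\mathbb E[\theta\,(a+\lambda)]\,/\,\mathbb E[a+\lambda].$$

By independence, $x_\ell=z_\ell^j$ on $U_j$, and $x_\ell=\theta_\ell^0\le z_\ell^j$ outside $U_j\cup B_j$. For $\ell\in I$,
$$\mathbb E[(\theta_\ell-o_\ell)\psi]=\kappa\,\mathrm{Var}(\theta_\ell)-\epsilon'\ge\epsilon'.$$
Now use $Wa=\psi-(\psi-W)_+$, together with $(\psi-W)_+\le\psi^2/(4W)$ and $\theta_\ell-o_\ell\le1$. This gives
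$$W\cdot\mathbb E[(\theta_\ell-o_\ell)(a+\lambda)]\ \ge\ \epsilon'-\frac{\mathbb E\psi^2}{4W}-\frac{\epsilon'}2\ \ge\ \frac{\epsilon'}4.$$
So $x_\ell\ge z_\ell^j$ on $I$. Passing from $z^j$ to $x$ therefore only raises coordinates inside $B_j$ and only lowers coordinates outside it. Thus $B_j$ remains best, and $C$ pads $B_j$ at rate $\lambda$.

*The algorithm.* Lemma B.4 runs $\Pi$ in $T_0\le\mathrm{poly}(d)\,e^{O(\epsilon^2d)}\sqrt T$ rounds. Afterwards, always recommend $B_d$. This is BIC, because $\mathbb E[\theta\mid H_d]\le z^d$ coordinatewise, with equality on $U_d\supseteq B_d$.

*Accuracy of the estimates.* By regularity, $f_\ell(x)/x^M$ is nonincreasing and $f_\ell(x)/(1-x)^M$ is nondecreasing. After $k$ successes in $n_0$ samples, the posterior is therefore a nonincreasing reweighting of Beta$(k+M+1,\,n_0-k+1)$. It is also a nondecreasing reweighting of Beta$(k+1,\,n_0-k+M+1)$. Comparing means,
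$$\frac{k+1}{n_0+M+2}\le y_\ell\le\frac{k+M+1}{n_0+M+2},\qquad\text{so}\qquad|y_\ell-\hat\theta_{\ell,n_0}|\le\frac{M+1}{n_0}.$$

Fix $\theta$, and let $\tau=1/(2\sqrt d)$. By the AM–GM inequality, $|y_\ell-\theta_\ell|\le\tau\theta_\ell+\Delta_\ell$, where
$$\Delta_\ell=\frac{(\hat\theta_{\ell,n_0}-\theta_\ell)^2}{4\tau\theta_\ell}+\frac{M+1}{n_0}.$$
The first term is read as $0$ when $\theta_\ell=0$. The sum $\Delta=\sum_{\ell\in[d]}\Delta_\ell$ satisfies $\mathbb E[\Delta\mid\theta]=O(d^{3/2}/n_0)$.

*Regret.* Let $\alpha'=\min_\ell o_\ell=\alpha+2\tau$. We have $\alpha'\le1$, since $\epsilon'\le\mathrm{Var}(\theta_\ell)\le1-\theta_\ell^0$. As $B_d\subseteq U_d$,
$$(1+\tau)\mu(B_d)+\Delta\ \ge\ \langle z^d,B_d\rangle\ \ge\ \langle z^d,A^*\rangle\ \ge\ (1-\tau)\alpha'\mu(A^*)-\Delta.$$
Since $\alpha'(1-\tau)/(1+\tau)\ge\alpha'-2\tau=\alpha$, we obtain $\mu(B_d)\ge\alpha\,\mu(A^*)-2\Delta$. Therefore
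$$\mathrm{Reg}_\alpha(T,\theta)\le dT_0+O\big(d^{3/2}\sqrt T\big),$$
which proves the theorem. ∎
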